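# Strong mixing of location dependent autoregressions, uniformly in the number of locations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Johannes and Subba Rao (2006) bound the mixing coefficients of a Gaussian autoregression with location dependent coefficients, using a constant that may depend on the number of locations. We study when this dependence can be removed. Suppose the spatial innovations have a spectral density of order $(1+|\omega|)^{-2s}e^{-2W(|\omega|)}$ on $\mathbb R^d$, with $s>d/2$ and $W$ concave and nonnegative. We obtain a formula for the uniform mixing rate, valid for any region and any uniformly stable coefficients.

For Matérn innovations of smoothness $\nu$ on a bounded region, a uniform bound holds if and only if each coefficient is a root of a monic polynomial over the Sobolev space of order $\nu+d/2$. Otherwise the uniform mixing coefficient takes its largest possible value, $1/4$, at every lag. For spectral densities in the above class, nonconstant polynomial coefficients on a bounded region with nonempty interior admit a uniform bound if and only if the logarithmic integral of the density converges. For squared exponential innovations on a connected open region, continuous coefficients admit one only if they are constant.

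**Keywords and phrases** Gaussian random fields, logarithmic integral, Matérn covariance, quasi-analyticity, spatio-temporal processes, strong mixing.

## 1 Introduction

A simple way to build a process that is stationary in time but not in space is to run an autoregression at each location and let its coefficients vary. This gives the model

$$\Phi_t(u)=\sum_{j=1}^p a_j(u)\Phi_{t-j}(u)+\xi_t(u),\qquad u\in\Omega\subseteq\mathbb R^d,\ t\in\mathbb Z \tag{1.1}$$

(cf. Subba Rao (2008)). Here the $\xi_t$ are independent copies of a stationary Gaussian field, and the supremum $\delta$ of the moduli of the characteristic roots is less than one.

Johannes and Subba Rao (2006) develop nonparametric prediction under mixing conditions, and (1.1) is their example of a process which meets them. In their Remark 2.1 and Appendix A.4, they bound the strong mixing coefficient of the process at any $m$ locations by

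$$\alpha_m(t)\le C_m\rho^t,\qquad \delta<\rho<1. \tag{1.2}$$

No smoothness is required. The constant does not depend on where the locations lie, but it may depend on how many there are. A fixed $m$ suffices for their estimators. However, a predictor may use all available locations, and if the sampling locations move, the past of the data involves infinitely many of them. It is therefore natural to ask whether (1.2) holds with a constant free of $m$, and with which $\rho$. We answer this question for a wide class of innovations.

For a fixed dimension, geometric mixing of autoregressions is classical (cf. Pham and Tran (1985), Mokkadem (1988)). Han and Wu (2019) warn that such results need care when the dimension grows. In infinite dimensions, Allam and Mourid (2002) give sufficient conditions for absolute regularity. For Gaussian processes, Kolmogorov and Rozanov (1960) reduce strong mixing to an angle between two subspaces. The corresponding operator theory for Ornstein–Uhlenbeck processes, including conditions for a spectral gap, is developed in Chojnowska-Michalik and Goldys (1996) and Goldys and van Neerven (2003). This reduction is our starting point. As far as we know, no necessary and sufficient condition in terms of the functions $a_j$ and the spatial spectrum has been given. The standard example of a non-mixing autoregression, due to Andrews (1984), has discrete innovations. In our examples the innovations are Gaussian, and the failure is caused by the spatial variation of the coefficients.

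In Section 2 we define the uniform mixing coefficient. It either decays at a geometric rate $r<1$ or equals $1/4$ at every lag.

In Section 3 we compute $r$ for spectral densities of order $(1+|\omega|)^{-2s}e^{-2W(|\omega|)}$, with $s>d/2$ and $W$ concave and nonnegative. The answer is algebraic. The characteristic polynomial must divide a stable monic polynomial whose coefficients are defined on all of $\mathbb R^d$ and are as smooth as the reproducing kernel space of the innovations.

In Section 4 we show that the consequences depend on whether $\int_1^\infty W(x)x^{-2}dx$ converges. If it does and $\Omega$ is bounded, then $r$ is either $\delta$ or $1$, and we say exactly which. For Matérn innovations of smoothness $\nu$, the critical Hölder exponent of the coefficients is $\nu+d/2$. If the integral diverges, then $r$ can depend on the continuation of the coefficients far outside $\Omega$, and it can take any value in $[\delta,1]$.

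In Section 5 we treat analytic covariances without regularity conditions on the spectrum. This covers the squared exponential covariance, for which any continuous nonconstant coefficient on a connected open region destroys uniform mixing. Section 6 contains examples. The proofs are collected in the Appendix.

## 2 The model and the mixing coefficients

Let $\Omega\subseteq\mathbb R^d$ be nonempty, and write

$$Q(u,z)=z^p-\sum_{j=1}^pa_j(u)z^{p-j}.$$

The notation $\asymp$ means that the ratio of the two sides is bounded away from zero and infinity.

**Assumption 2.1.**

(i) *The $\xi_t$ are independent centred Gaussian fields on $\mathbb R^d$ with*
$$\operatorname{cov}(\xi_t(u),\xi_t(v))=c(u-v)=\int e^{i\omega\cdot(u-v)}\mu(d\omega),$$
*where $\mu$ is a finite, symmetric, nonzero measure.*

(ii) *The functions $a_j:\Omega\to\mathbb R$ satisfy $\delta:=\sup\{|z|:Q(u,z)=0,\ u\in\Omega\}<1$.*

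We take $\Phi_t(u)$ to be the stationary solution of (1.1). A positive factor $\sigma(u)$ in front of $\xi_t(u)$ would not change any of the $\sigma$-algebras below, so we omit it.

For $t\ge1$ let

$$\alpha_m(t)=\sup_{u_1,\dots,u_m\in\Omega}\ \sup_{A,A'}|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|,\qquad \alpha(t)=\sup_m\alpha_m(t),$$

where $A\in\sigma(\Phi_\tau(u_i):\tau\le0,\ i\le m)$ and $A'\in\sigma(\Phi_\tau(u_i):\tau\ge t,\ i\le m)$. Thus (1.2) holds with a constant free of $m$ exactly when $\alpha(t)=O(\rho^t)$. Every event can be approximated by events involving finitely many locations, so $\alpha(t)$ is also the strong mixing coefficient of the whole field $\{\Phi_t(\cdot)\}_t$.

The following proposition is a consequence of the standard Gaussian theory.

**Proposition 2.1.** *Suppose Assumption 2.1 holds. Then $r:=\lim_{t\to\infty}\alpha(t)^{1/t}$ exists, $\delta\le r\le1$, and*

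$$\alpha(t)\ge \frac{r^{t+p-1}}{2\pi}\qquad\text{for all }t\ge1 .$$

*If $r=1$, then $\alpha(t)=1/4$ for all $t\ge1$.*

We call $r$ the *uniform mixing rate*. The constants in (1.2) can be chosen bounded if $\rho>r$, and they cannot if $\rho<r$.

**Remark 2.1 (2-mixing and prediction).** If $p=1$ the field is Markov, so $\alpha(t)$ is the coefficient between $\Phi_0(\cdot)$ and $\Phi_t(\cdot)$. Our results then apply equally to 2-mixing, the notion used by Johannes and Subba Rao (2006). The proof of Proposition 2.1 also shows what $r=1$ means in this case. At every lead time $t$, there are linear combinations of the $\Phi_t(u)$ which can be predicted from finitely many $\Phi_0(u)$ with arbitrarily small relative mean squared error. □

**Remark 2.2 (Observation errors).** Let $Y_t(u)=\Phi_t(u)+V_{t,u}$, where the errors are iid, centred, square integrable and independent of $\Phi$. Suppose the $a_j$ are continuous and $\Omega$ has no isolated points. Averages of $Y_t(u_i)$ over distinct points $u_i\to u$ converge to $\Phi_t(u)$ in mean square. On the other hand, adding independent errors cannot increase the mixing coefficient. Hence $Y$ and $\Phi$ have the same $\alpha(t)$. □

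## 3 The uniform mixing rate

In this section we obtain the general formula from which the criteria of Section 4 are derived. We use the following condition on the innovations.

**Assumption 3.1.** *The measure $\mu$ has a density*

$$f(\omega)\asymp(1+|\omega|)^{-2s}e^{-2W(|\omega|)},$$

*where $s>d/2$ and $W:[0,\infty)\to[0,\infty)$ is continuous and concave with $W(0)=0$.*

The Matérn covariance of smoothness $\nu$ corresponds to $W=0$ and $s=\nu+d/2$ (cf. Stein (1999)). Any $W$ as above is nondecreasing and subadditive, and $W(x)/x$ is nonincreasing. Put

$$h=\lim_{x\to\infty}W(x)/x,\qquad \mathcal T=\{w\in\mathbb C^d:|\operatorname{Im}w|\le h\}.$$

In particular $\mathcal T=\mathbb R^d$ when $W(x)=o(x)$.

Let $\mathcal H$ be the complex reproducing kernel Hilbert space of $c$. Under Assumption 3.1 it consists of the functions $\varphi(u)=\int e^{i\omega\cdot u}\hat\varphi(\omega)d\omega$ with

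$$\|\varphi\|_s^2:=\int|\hat\varphi(\omega)|^2(1+|\omega|)^{2s}e^{2W(|\omega|)}d\omega<\infty,$$

and $\|\cdot\|_s$ is equivalent to its norm. Since $W(x)\ge hx$ and $s>d/2$, the Fourier integral extends $\varphi$ to $\mathcal T$. Let $g(w)=\exp(-\sum_i w_i^2)$ and $g_x=g(\cdot-x)$.

**Definition 3.1.** *$\mathcal M$ is the set of functions $b:\mathbb R^d\to\mathbb C$ such that $g_xb\in\mathcal H$ for all $x\in\mathbb R^d$ and $\sup_x\|g_xb\|_s<\infty$. Each $b\in\mathcal M$ is extended to $\mathcal T$ by $b(w)=(gb)(w)/g(w)$.*

We show in Section A.2 that $\mathcal M$ is an algebra. It contains $\mathcal H$, and also every function that is bounded and holomorphic on a tube wider than $\mathcal T$. In the Matérn case it is the uniformly local Sobolev space of order $s$.

**Definition 3.2.** *A monic polynomial $P(u,z)=z^n+b_1(u)z^{n-1}+\dots+b_n(u)$ is admissible if all $b_k\in\mathcal M$ and $Q(u,\cdot)$ divides $P(u,\cdot)$ for every $u\in\Omega$. For any monic polynomial with coefficients defined on $\mathcal T$, put*

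$$R(P)=\sup\{|z|:P(w,z)=0,\ w\in\mathcal T\}.$$

We can now state the main result. It requires nothing of $\Omega$, and nothing of the coefficients beyond $\delta<1$.

**Theorem 3.1.** *Suppose Assumptions 2.1 and 3.1 hold. Then*

$$r=\min\Big\{1,\ \inf_{P\text{ admissible}}R(P)\Big\},$$

*where the infimum of the empty set is $\infty$. In particular, the field is strongly mixing if and only if some admissible $P$ has $R(P)<1$.*

**Remark 3.1.** The main content of the theorem is the lower bound on $r$. It says that a uniform mixing bound forces the characteristic roots, however irregular they are, to satisfy a single polynomial equation of finite degree with coefficients in $\mathcal M$. □

## 4 The role of the logarithmic integral

Under Assumption 3.1 the two conditions

$$\int_1^\infty\frac{W(x)}{x^2}dx<\infty\qquad\text{and}\qquad\int_{\mathbb R^d}\frac{\log f(\omega)}{(1+|\omega|)^{d+1}}d\omega>-\infty \tag{4.1}$$

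are equivalent. For $d=1$ this is the condition of Krein (1945) for $\xi_t$ to be nondeterministic in space. We now show that it also governs mixing in time.

### 4.1 The convergent case

**Definition 4.1.** *A function $a:\Omega\to\mathbb C$ is integral over $\mathcal H$ if there are $n\ge1$ and $\varphi_1,\dots,\varphi_n\in\mathcal H$ such that*

$$a^n+\varphi_1a^{n-1}+\dots+\varphi_n=0\quad\text{on }\Omega .$$

**Theorem 4.1.** *Suppose Assumptions 2.1 and 3.1 and condition (4.1) hold, and $\Omega$ is bounded.*

(i) *If $a_1,\dots,a_p$ are all integral over $\mathcal H$, then $r=\delta$. Thus (1.2) holds for every $\rho>\delta$ with a constant free of $m$.*

(ii) *Otherwise $\alpha(t)=1/4$ for every $t\ge1$.*

For first order models we can say more at both extremes. For a function $\varphi$ on $\Omega$, let $\|\varphi\|_{s,\Omega}$ be the infimum of $\|\cdot\|_s$ over its extensions in $\mathcal H$.

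**Proposition 4.2.** *Suppose the assumptions of Theorem 4.1 hold, $p=1$, and $a=a_1$ is the restriction of a function in $\mathcal H$. Then there is a constant $C$ such that*

$$C^{-1}\|a^t\|_{s,\Omega}\le\alpha(t)\le C\|a^t\|_{s,\Omega}\qquad\text{for all }t\ge1.$$

**Proposition 4.3.** *Suppose the assumptions of Theorem 4.1 hold, $p=1$ and $\Omega$ is open. Suppose $a=a_1$ is continuous and does not agree with a function in $\mathcal H$ on any ball in $\Omega$. Then every $\xi_{-k}(u)$, with $k\ge0$ and $u\in\Omega$, lies in the closed linear span of $\{\Phi_0(v):v\in\Omega\}$.*

In the second situation the field at a single time determines its entire past. For the Matérn family this leads to a sharp smoothness threshold.

**Corollary 4.4.** *Let the innovations be Matérn with smoothness $\nu$, and let $\Omega$ be bounded with nonempty interior.*

(i) *If Assumption 2.1 holds and the $a_j$ are restrictions of functions in the Hölder class $C^\gamma(\mathbb R^d)$ for some $\gamma>\nu+d/2$, then $r=\delta$.*

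(ii) *For $p=1$ there is a coefficient with $|a|\le1/2$, belonging to $C^\gamma(\mathbb R^d)$ for every $\gamma<\nu+d/2$, such that $\alpha(t)=1/4$ for every $t\ge1$.*

The threshold exceeds the smoothness $\nu$ of the sample paths by $d/2$. So it is not enough for the coefficient to be smoother than the innovations.

### 4.2 The divergent case

When (4.1) fails, a function in $\mathcal H$ is determined by its values on any ball. An admissible polynomial can then no longer be modified outside $\Omega$.

**Theorem 4.5.** *Suppose Assumptions 2.1 and 3.1 hold, (4.1) fails, and $\Omega$ has nonempty interior. Suppose each $a_j$ is the restriction of either a polynomial or a function in $\mathcal M$, and use these extensions to define $Q(w,z)$ for $w\in\mathcal T$. Then*

$$r=\min\{1,R(Q)\}.$$

Combining the two cases gives an exact condition on the spectrum.

**Corollary 4.6.** *Suppose Assumptions 2.1 and 3.1 hold, $\Omega$ is bounded with nonempty interior, and the $a_j$ are polynomials, not all constant. If (4.1) holds, then $r=\delta$. If (4.1) fails, then $\alpha(t)=1/4$ for every $t\ge1$.*

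## 5 Analytic covariances

The Cauchy and squared exponential covariances do not satisfy Assumption 3.1. For these we use a different argument, which needs only exponential moments of $\mu$.

**Theorem 5.1.** *Suppose Assumption 2.1 holds, $d=1$ and $\Omega$ is bounded. Let $0<h_0\le\infty$, and suppose $\int e^{2y|\omega|}\mu(d\omega)<\infty$ for all $y<h_0$. If $r<1$, there is a monic polynomial $P(w,z)$ in $z$ with the following properties:*

(i) *its coefficients are holomorphic in the strip $|\operatorname{Im}w|<h_0$;*

(ii) *its roots have modulus at most $r$ throughout the strip;*

(iii) *$Q(u,\cdot)$ divides $P(u,\cdot)$ for every $u\in\Omega$.*

If $h_0=\infty$, Liouville's theorem forces the coefficients of $P$ to be constant.

**Corollary 5.2.** *Suppose Assumption 2.1 holds and $\int e^{y|\omega|}\mu(d\omega)<\infty$ for all $y$, as is the case for the squared exponential covariance.*

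(i) *Let $d=1$ and let $\Omega$ be bounded. If $(a_1,\dots,a_p)$ takes finitely many values, then $r=\delta$. Otherwise $\alpha(t)=1/4$ for every $t\ge1$.*

(ii) *Let $d\ge1$, let $\Omega$ be open and connected, and let the $a_j$ be continuous. If they are all constant, then $r=\delta$. Otherwise $\alpha(t)=1/4$ for every $t\ge1$.*

## 6 Examples

Throughout this section $p=1$ and $a=a_1$.

**Example 6.1 (Districts).** Take Matérn innovations and a bounded region divided into finitely many districts of any shape. Suppose $\delta<1$, and on the $i$th district $a$ agrees with some $\varphi_i\in\mathcal H$. Then $\prod_i(a-\varphi_i)=0$ on $\Omega$, so $r=\delta$ by Theorem 4.1. Jumps between districts are harmless. □

**Example 6.2 (One singular point).** Take Matérn innovations and $\Omega=\{|u|<1/10\}$. If $a(u)=|u|^\kappa$ with $\kappa>0$, then a high power of $a$ is the restriction of a function in $\mathcal H$. Hence $r=\delta$, however small $\kappa$ is.

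Now let $a(u)=1/\log(1/|u|)$, with $a(0)=0$. Suppose $P(u,a(u))=0$ on $\Omega$, for a monic $P$ of degree $n$ with coefficients in $\mathcal H$. These coefficients are Hölder continuous, so $|P(0,a(u))|\le C|u|^\eta$ for some $\eta>0$. But $|P(0,z)|\ge C^{-1}|z|^n$ for small $z$, which is a contradiction as $u\to0$. Hence $\alpha(t)=1/4$ for all $t$, although $a$ is continuous and is analytic away from one point. □

**Example 6.3 (A linear coefficient).** Let $0<\delta<1$, $\Omega=[0,\delta]$ and $a(u)=u$. Table 1 shows the effect of the innovations.

| Innovations | Uniform mixing coefficient |
|---|---|
| Matérn, smoothness $\nu$ | $\alpha(t)\asymp t^\nu\delta^t$ |
| $W(x)=x(\log x)^{-\kappa}$ for large $x$, $\kappa>1$ | $\alpha(t)=\delta^{t+o(t)}$ |
| $W(x)=x(\log x)^{-\kappa}$ for large $x$, $0<\kappa\le1$ | $\alpha(t)=1/4$ |
| Cauchy or squared exponential | $\alpha(t)=1/4$ |

Table 1: Mixing of $\Phi_t(u)=u\Phi_{t-1}(u)+\xi_t(u)$ on $[0,\delta]$.

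The first row follows from Proposition 4.2. Indeed, the Sobolev norm of order $k$ of $u^t$ on $[0,\delta]$ is of order $t^{k-1/2}\delta^t$ for integers $k\ge0$. The interpolation inequality gives the same upper bound at order $s=\nu+1/2$. Applied to the orders $s<k<k+1$, it also gives the lower bound.

The middle rows follow from Corollary 4.6. For the last row, suppose $r<1$. The polynomial in Theorem 5.1 satisfies $P(w,w)=0$ on $\Omega$, and hence on the whole strip. This contradicts the bound on its roots. □

**Example 6.4 (Intermediate rates).** Let $a(u)=A\sin u$ on $\Omega=[-\ell,\ell]$, where $0<\ell\le\pi/2$ and $0<\delta=A\sin\ell<1$. Suppose Assumption 3.1 holds. Under (4.1) we have $r=\delta$. Otherwise Theorem 4.5 gives

$$r=\min\{1,A\cosh h\},$$

however short the interval is. Taking $W(x)=x/\log x$ for large $x$, so that $h=0$, we see that every pair $0<\delta\le r\le1$ with $\delta<1$ occurs. □

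## 7 Concluding remarks

For the innovations considered here, we have determined when the bound (1.2) can be made uniform in the number of locations. On bounded regions this is possible, with no loss in the rate, for Matérn innovations and piecewise smooth coefficients. For sufficiently smooth innovations it is impossible even when the coefficient is linear.

These results do not contradict the estimation theorems of Johannes and Subba Rao (2006), which use mixing at a fixed number of locations. They show when mixing of the whole field is available for extending such theorems.

Two questions remain open. When $r=1$, we have not determined how fast $C_m$ must grow. We have also used the regularity in Assumption 3.1 throughout Sections 3 and 4, and we do not claim that (4.1) is the right criterion for irregular spectral densities.

## A Appendix: Proofs

Throughout, $C$ denotes a finite constant which may change from line to line. We write $\mathbb D$ for the open unit disc and $H^2$ for its Hardy space.

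### A.1 Proof of Proposition 2.1

Let $\mathcal K$ be the Hilbert space of series $F(u,z)=\sum_{k\ge0}F_k(u)z^k$ with $\|F\|^2=\sum_k\|F_k\|_{\mathcal H}^2<\infty$. Put $c_u=c(\cdot-u)$. The map $\xi_{-k}(u)\mapsto c_uz^k$ identifies $\mathcal K$ isometrically with the closed complex span of the innovations up to time $0$. Moving one step back in time corresponds to multiplication by $z$, which we denote by $S$.

Put $A_u(z)=1-\sum_ja_j(u)z^j$. Then $\Phi_{-j}(u)$ corresponds to $c_uz^j/A_u(z)$. Let $E$ be the closed span of these elements for $0\le j<p$ and $u\in\Omega$, and let $\Pi$ be the orthogonal projection onto $E$.

On the unit circle $\overline{A_u(z)}=z^{-p}Q(u,z)$. Hence the $p$ functions $z^j/A_u$, $0\le j<p$, are orthogonal to $Q(u,\cdot)H^2$. This subspace has codimension $p$, so they span its orthogonal complement. Since $\langle F,c_u\psi\rangle=\langle F(u,\cdot),\psi\rangle_{H^2}$ for $\psi\in H^2$, we obtain

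$$\mathcal N:=E^\perp=\{F\in\mathcal K:\ F(u,\cdot)\in Q(u,\cdot)H^2\text{ for all }u\in\Omega\}. \tag{A.1}$$

The condition in (A.1) says that $F(u,\cdot)$ vanishes at the roots of $Q(u,\cdot)$, counted with multiplicity.

Clearly $S\mathcal N\subseteq\mathcal N$. So the contraction $B=\Pi S|_E$ is the operator induced by $S$ on $\mathcal K/\mathcal N$, and

$$\Pi S^n=B^n\Pi,\qquad \|B^n\|=\sup_{\|F\|\le1}\operatorname{dist}(z^nF,\mathcal N). \tag{A.2}$$

Let $n=t+p-1$, and shift time so that the past is $\tau\le-n$ and the future is $\tau\ge1-p$. The closed span of the past lies between $S^nE$ and $S^n\mathcal K$. By (1.1), the closed span of the future lies between $E$ and the sum of $E$ with the span of the innovations at positive times. The latter span is orthogonal to $\mathcal K$. By (A.2), the supremum of the correlations between linear functionals of the past and of the future is therefore $\|B^n\|$. This supremum is the same for real and for complex functionals.

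By Kolmogorov and Rozanov (1960), for jointly Gaussian families this supremum equals the supremum over all square integrable functions. Applying this to indicators gives $\alpha(t)\le\|B^n\|/4$. Also, two centred jointly normal variables with correlation $\varrho$ are both positive with probability $1/4+\arcsin(\varrho)/(2\pi)$. Thus

$$\frac1{2\pi}\arcsin\|B^{t+p-1}\|\le\alpha(t)\le\frac14\|B^{t+p-1}\|. \tag{A.3}$$

It follows that $r$ exists and is the spectral radius of $B$. Since $\|B^n\|\ge r^n$, (A.3) gives the stated lower bound and the assertion for $r=1$.

Finally, let $L$ be a nonzero bounded linear functional on $\mathcal K$. Then

$$L|_{\mathcal N}=0\ \text{ and }\ L\circ S=\lambda L\quad\Longrightarrow\quad|\lambda|\le r, \tag{A.4}$$

because $L|_E\neq0$ and $L\circ B^n=\lambda^nL$ on $E$. Taking $L(F)=F(u,\lambda)$, where $Q(u,\lambda)=0$, gives $\delta\le r$. □

### A.2 The algebra $\mathcal M$

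In this subsection Assumption 3.1 is in force. We keep $W$ fixed, and we also use the definitions and results with $s$ replaced by any $s'\in(d/2,s]$.

Let $v(\omega)=(1+|\omega|)^se^{W(|\omega|)}$. Subadditivity of $W$ gives

$$v(\omega+\eta)\le v(\omega)v(\eta),\qquad v(\omega+\eta)\le2^s\{v(\omega)e^{W(|\eta|)}+e^{W(|\omega|)}v(\eta)\}.$$

By the Cauchy–Schwarz inequality, $\sup_{\mathcal T}|\varphi|\le\int e^{W(|\omega|)}|\hat\varphi(\omega)|d\omega\le C\|\varphi\|_{s'}$. Young's convolution inequality now yields

$$\|\varphi\psi\|_s\le C\big(\|\varphi\|_s\|\psi\|_{s'}+\|\varphi\|_{s'}\|\psi\|_s\big). \tag{A.5}$$

Thus $\mathcal H$ is an algebra. By the convolution theorem, evaluation at any $w\in\mathcal T$ is multiplicative.

The first lemma adapts the localisation principle for Sobolev multipliers of Strichartz (1967).

**Lemma A.1.** *Let $\psi_x\in\mathcal H$ be such that $\psi_x(u)$ is continuous in $(x,u)$ and $K:=\sup_x\|\psi_x\|_s<\infty$. Put $b(u)=\int g_x(u)^2\psi_x(u)dx$. Then $\|b\varphi\|_s\le CK\|\varphi\|_s$ for all $\varphi\in\mathcal H$. The same holds with $g$ replaced by $g^2$.*

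**Proof.** For $\chi\in L^2(\mathbb R^d)$, Plancherel's theorem in the variable $x$ gives

$$\int|\widehat{g_x\chi}(\omega)|^2dx=(2\pi)^d\int|\hat g(\eta)|^2|\hat\chi(\omega-\eta)|^2d\eta .$$

We have $v(\omega)^{\pm1}\le v(\eta)v(\omega-\eta)^{\pm1}$ and $v\hat g\in L^2$. Therefore

$$\int\|v^{\pm1}\widehat{g_x\chi}\|_{L^2}^2dx\le C\|v^{\pm1}\hat\chi\|_{L^2}^2. \tag{A.6}$$

The functions $\psi_x$ are uniformly bounded, so $b$ is bounded and continuous. By Fubini's theorem, (A.5), the Cauchy–Schwarz inequality and (A.6),

$$\begin{aligned}|\langle b\varphi,\chi\rangle_{L^2}|&=\Big|\int\langle\psi_xg_x\varphi,g_x\chi\rangle_{L^2}dx\Big|\\&\le CK\int\|g_x\varphi\|_s\|v^{-1}\widehat{g_x\chi}\|_{L^2}dx\le CK\|\varphi\|_s\|v^{-1}\hat\chi\|_{L^2}.\end{aligned}$$

Take $\hat\chi=v^2\,\widehat{b\varphi}\,1_{\{|\omega|\le N\}}$ and let $N\to\infty$. The proof for $g^2$ is identical. □

Taking $\psi_x=g_xb$ shows that every $b\in\mathcal M$ multiplies $\mathcal H$ boundedly into itself. Conversely, every bounded multiplier belongs to $\mathcal M$, since $\|g_x\|_s=\|g\|_s$. Hence $\mathcal M$ is a commutative unital Banach algebra under the operator norm, which we denote by $[b]_s$, and

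$$[b]_s\asymp\sup_x\|g_xb\|_s\asymp\sup_x\|g_x^2b\|_s. \tag{A.7}$$

By (A.5), $\mathcal H$ embeds continuously in $\mathcal M$.

For $b\in\mathcal M$, $\varphi\in\mathcal H$ and $w\in\mathcal T$ we have $(b\varphi)(w)g(w)=(bg)(w)\varphi(w)$. That is, $(b\varphi)(w)=b(w)\varphi(w)$. So evaluation at $w$ is a character of $\mathcal M$, and

$$\sup_{\mathcal T}|b|\le\operatorname{spr}_s(b)\le[b]_s, \tag{A.8}$$

where $\operatorname{spr}_s$ denotes the spectral radius.

**Lemma A.2.** *Let $h'>h$. If $b$ is bounded and holomorphic on $\{|\operatorname{Im}w|<h'\}$, then $b\in\mathcal M$ and $[b]_s\le C\sup_{|\operatorname{Im}w|<h'}|b(w)|$, where $C$ does not depend on $b$.*

**Proof.** Fix $h''\in(h,h')$. In the integral defining $\widehat{g_xb}(\omega)$, shift the contour by $-ih''\omega/|\omega|$. This gives $|\widehat{g_xb}(\omega)|\le Ce^{-h''|\omega|}\sup|b|$, uniformly in $x$. Since $v(\omega)e^{-h''|\omega|}$ is square integrable, (A.7) completes the proof. □

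**Lemma A.3.** *For every $b\in\mathcal M$ we have $\operatorname{spr}_s(b)=\sup_{\mathcal T}|b|$.*

**Proof.** By (A.8) only the upper bound is needed. Fix $s'\in(d/2,s)$ with $s-s'\le1$. We first lower the index, using the device of Brandenburg (1975). Applying (A.5) to $(g_xb^n)^2$ and using (A.7), we get

$$[b^{2n}]_s\le C[b^n]_s[b^n]_{s'}.$$

Taking $n$th roots and letting $n\to\infty$ gives $\operatorname{spr}_s(b)\le\operatorname{spr}_{s'}(b)$.

Write $b_y=b(\cdot-y)$, and similarly for other functions. Then

$$g_x(b_y-b)=\{(g_{x-y}b)_y-g_{x-y}b\}+(g_{x-y}-g_x)b .$$

Since $|e^{-i\omega\cdot y}-1|\le2(|\omega||y|)^{s-s'}$, it follows that

$$[b_y-b]_{s'}\le C\big(|y|^{s-s'}+\|g_y-g\|_s\big)[b]_s\to0\qquad(y\to0).$$

Translations preserve $[\cdot]_{s'}$. Hence the convolution $b^{(\varepsilon)}$ of $b$ with the $N(0,\varepsilon I)$ density satisfies $[b^{(\varepsilon)}-b]_{s'}\to0$ as $\varepsilon\to0$.

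The function $b^{(\varepsilon)}$ is entire, and both it and its gradient are bounded on every tube. Apply Lemma A.2 to its powers and let $h'\downarrow h$. This gives $\operatorname{spr}_{s'}(b^{(\varepsilon)})\le\sup_{\mathcal T}|b^{(\varepsilon)}|$. The spectral radius is subadditive in a commutative Banach algebra, so by (A.8)

$$\operatorname{spr}_{s'}(b)\le\sup_{\mathcal T}|b|+2[b^{(\varepsilon)}-b]_{s'}.$$

Letting $\varepsilon\to0$ proves the lemma. □

The next lemma is the Weierstrass preparation theorem with coefficients in $\mathcal M$.

**Lemma A.4.** *Let $\Delta$ be an open disc. Let $z\mapsto G(\cdot,z)\in\mathcal M$ and $z\mapsto G_0(z)\in\mathbb C$ be holomorphic near $\overline\Delta$, with*

$$\sup_{w\in\mathcal T}|G(w,z)-G_0(z)|<|G_0(z)|\qquad\text{for all }z\in\partial\Delta .$$

*Let $n$ be the number of zeros of $G_0$ in $\Delta$. Then there is a monic polynomial $P$ of degree $n$, with coefficients in $\mathcal M$, such that for every $w\in\mathcal T$ the roots of $P(w,\cdot)$ are the zeros of $G(w,\cdot)$ in $\Delta$. All zeros are counted with multiplicity.*

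**Proof.** By Rouché's theorem each $G(w,\cdot)$ has $n$ zeros in $\Delta$. By Lemma A.3, $G(\cdot,z)$ is invertible in $\mathcal M$ for $z\in\partial\Delta$. So the integrals

$$\frac1{2\pi i}\oint_{\partial\Delta}z^k\,\partial_zG(\cdot,z)\,G(\cdot,z)^{-1}dz,\qquad k\ge1,$$

belong to $\mathcal M$. Their values at $w$ are the power sums of these zeros. By Newton's identities, the elementary symmetric functions of the zeros also belong to $\mathcal M$. □

### A.3 Proof of Theorem 3.1

*Upper bound.* Let $P$ be admissible of degree $n$, and put $R=R(P)$. The $k$th power sum $\pi_k$ of its roots is a polynomial in its coefficients. So $\pi_k\in\mathcal M$, and $\sup_{\mathcal T}|\pi_k|\le nR^k$.

Let $\chi$ be any character of $\mathcal M$. Let $\zeta_1,\dots,\zeta_n$ be the roots of the polynomial obtained by applying $\chi$ to the coefficients of $P$. By Lemma A.3,

$$\Big|\sum_i\zeta_i^k\Big|=|\chi(\pi_k)|\le nR^k,\qquad k\ge1.$$

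Hence $\sum_i(1-\zeta_iy)^{-1}$ has no pole in $|y|<1/R$, which means that all $|\zeta_i|\le R$. Consequently, for $|\lambda|>R$, no character annihilates $P(\cdot,\lambda)$. So $P(\cdot,\lambda)$ is invertible in $\mathcal M$.

Fix such a $\lambda$. Write $P(u,\lambda)-P(u,z)=(\lambda-z)D(u,z)$, where $D$ is a polynomial in $z$ with coefficients in $\mathcal M$. Then

$$(\lambda-z)\frac{D(u,z)}{P(u,\lambda)}=1-\frac{P(u,z)}{P(u,\lambda)}.$$

Multiplication by $D/P(\cdot,\lambda)$ is bounded on $\mathcal K$, commutes with $S$, and preserves $\mathcal N$. By (A.1) and admissibility, multiplication by $P$ maps $\mathcal K$ into $\mathcal N$. The displayed identity therefore provides an inverse of $\lambda-B$ on $\mathcal K/\mathcal N$. This proves $r\le R(P)$.

*Lower bound.* Suppose $r<\rho<1$. It suffices to construct an admissible $P$ with $R(P)\le\rho$. For $n\ge1$ and $x\in\mathbb R^d$ put

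$$F_x=\Pi(z^ng_x)=\sum_{k\ge0}F_{x,k}z^k.$$

The map $x\mapsto F_x$ is continuous, and $z^ng_x-F_x\in\mathcal N$. By (A.2), $\|F_{x,k}\|_s\le C\|B^n\|$, where $C$ does not depend on $x$, $k$ or $n$.

Let $J=\int g(x)^3dx$, and define

$$b_k(u)=\frac1J\int g_x(u)^2F_{x,k}(u)dx,\qquad G(u,z)=z^n-\sum_{k\ge0}b_k(u)z^k .$$

By Lemma A.1, $[b_k]_s\le C\|B^n\|$. Hence $G$ is an $\mathcal M$-valued holomorphic function on $\mathbb D$. Moreover

$$G(u,z)=\frac1J\int g_x(u)^2\{z^ng_x(u)-F_x(u,z)\}dx,$$

and the integral converges locally uniformly in $z\in\mathbb D$. For $u\in\Omega$, the integrand vanishes at the roots of $Q(u,\cdot)$ with at least their multiplicity. The same is therefore true of $G(u,\cdot)$.

Since $r<\rho$, we can choose $n$ so large that, for $|z|=\rho$,

$$\sup_{w\in\mathcal T}|G(w,z)-z^n|\le\frac{C\|B^n\|}{1-\rho}<\rho^n .$$

Apply Lemma A.4 with $\Delta=\{|z|<\rho\}$ and $G_0(z)=z^n$. The resulting polynomial has $R(P)\le\rho$. It is admissible, because the roots of $Q(u,\cdot)$ have modulus at most $\delta\le r<\rho$. □

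### A.4 Proofs for Section 4

We need cut-off functions in $\mathcal H$. The construction is the classical one by infinite convolution (cf. Ingham (1934)).

**Lemma A.5.** *Suppose Assumption 3.1 and (4.1) hold. Let $K\subset U\subseteq\mathbb R^d$, with $K$ compact and $U$ open. There is $\theta\in\mathcal H$, supported in $U$, with $0\le\theta\le1$ and $\theta=1$ near $K$. Furthermore, every polynomial agrees on $K$ with a function in $\mathcal H$.*

**Proof.** Let $\widetilde W(x)=W(x)+(s+d)\log(1+x)$ and $\ell_k=e\widetilde W(k)/k^2$. By (4.1), $\sum_k\ell_k<\infty$. Let $X$ be the sum over $k\ge k_0$ of independent variables that are uniform on $[-\ell_k,\ell_k]$. Its support is as small as we please when $k_0$ is large.

For large $x$ we have $\widetilde W(x)\le x$. If $k_0\le k\le\widetilde W(x)$, concavity then gives $\ell_kx\ge e\widetilde W(x)/k\ge e$. Each such $k$ contributes a factor of modulus at most $e^{-1}$ to the characteristic function of $X$. Therefore $|\mathbb Ee^{ixX}|\le Ce^{-\widetilde W(|x|)}$.

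Let $\mathbf X$ consist of $d$ independent copies of $X$, and let $\psi$ be bounded and measurable with compact support. By subadditivity of $\widetilde W$, the Fourier transform of $u\mapsto\mathbb E\psi(u-\mathbf X)$ is $O(e^{-\widetilde W(|\omega|)})$. So this function belongs to $\mathcal H$.

Taking for $\psi$ the indicator of a small neighbourhood of $K$ gives $\theta$. Since $\mathbf X$ is centred, taking $u_i$ times this indicator gives a function equal to $u_i$ on $K$. The last assertion follows because $\mathcal H$ is an algebra. □

**Proof of Theorem 4.1.** Under (4.1) we have $h=0$ and $\mathcal T=\mathbb R^d$. By Lemma A.5, the restrictions of $\mathcal H$ and of $\mathcal M$ to $\Omega$ form the same unital ring $\mathcal A$. It is a subring of the ring of all complex functions on $\Omega$.

We use two algebraic facts (Atiyah and Macdonald (1969), Chapter 5). The elements integral over a subring form a ring, and integrality is transitive. For each $u\in\Omega$, list the roots of $Q(u,\cdot)$ in any order as $\lambda_1(u),\dots,\lambda_p(u)$.

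Suppose $r<1$. By Theorem 3.1 there is an admissible polynomial, so each $\lambda_i$ is integral over $\mathcal A$. Up to sign, the $a_j$ are the elementary symmetric functions of the $\lambda_i$, so they are integral too. Together with Proposition 2.1, this proves (ii).

Conversely, suppose the $a_j$ are integral. By transitivity, each $\lambda_i$ is a root of a monic polynomial over $\mathcal A$. Extend the coefficients of these $p$ polynomials to elements of $\mathcal M$. The product $P$ of the polynomials is then admissible. It remains to remove its large roots.

Fix $\rho>\delta$ and $u_0\in\overline\Omega$. Choose $\rho_0\in(\delta,\rho)$ such that $G_0:=P(u_0,\cdot)$ has no zero on $|z|=\rho_0$. There is a neighbourhood $U$ of $u_0$ such that $|P(u,z)-G_0(z)|\le|G_0(z)|/2$ for $u\in U$ and $|z|=\rho_0$.

Take $\theta$ from Lemma A.5 with $K=\{u_0\}$, and apply Lemma A.4 to

$$G=G_0+\theta(P-G_0)$$

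on the disc $|z|<\rho_0$. We obtain a monic polynomial $P_{u_0}$ over $\mathcal M$ with $R(P_{u_0})\le\rho$. It is divisible by $Q(u,\cdot)$ for all $u\in\Omega$ in a neighbourhood of $u_0$.

Finitely many of these neighbourhoods cover $\overline\Omega$. The product of the corresponding polynomials is admissible and has $R\le\rho$. By Theorem 3.1, $r\le\rho$. Letting $\rho\downarrow\delta$ proves (i). □

**Proof of Proposition 4.2.** By (A.3) it suffices to compare $\|B^t\|$ with $\|a^t\|_{s,\Omega}$. If $\varphi\in\mathcal H$ equals $a^t$ on $\Omega$, then $z^tF-\varphi F\in\mathcal N$ for all $F\in\mathcal K$. By (A.2) and (A.5), $\|B^t\|\le C\|\varphi\|_s$. This gives the upper bound.

For the lower bound, multiply an extension of $a$ by a cut-off function to obtain an extension $\tilde a\in\mathcal H$ with $\sup|\tilde a|<1$. By Lemma A.3, $\sum_k[\tilde a^k]_s^2<\infty$.

Take $\theta\in\mathcal H$ equal to one on $\Omega$, and put $F=\Pi(z^t\theta)$. Then $\|F\|\le C\|B^t\|$. Since $z^t\theta-F\in\mathcal N$, we have $a^t=\sum_k\tilde a^kF_k$ on $\Omega$. By the Cauchy–Schwarz inequality, this series converges in $\mathcal H$ and has norm at most $C\|F\|$. □

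**Proof of Proposition 4.3.** It suffices to show that every $F\in\mathcal N$ vanishes on $\Omega\times\mathbb D$. For then $c_uz^k\in\mathcal N^\perp=E$ for all $u\in\Omega$ and $k\ge0$.

Suppose some $F\in\mathcal N$ does not vanish there. Let $k$ be the least integer such that $\partial_z^kF(u_0,a(u_0))\ne0$ for some $u_0\in\Omega$. By (A.1), $k\ge1$. Put $\widetilde F=\partial_z^{k-1}F$. Then $\widetilde F(u,a(u))=0$ on $\Omega$, and $G_0:=\widetilde F(u_0,\cdot)$ has a simple zero at $a(u_0)$.

Choose a disc $\Delta$ centred at $a(u_0)$ whose closure lies in $\mathbb D$ and contains no other zero of $G_0$. Let $\theta$ be a cut-off function equal to one near $u_0$. If its support is small enough, Lemma A.4 applies to $G=G_0+\theta(\widetilde F-G_0)$. So the unique zero of $G(u,\cdot)$ in $\Delta$ is a function $b\in\mathcal M$.

For $u$ near $u_0$ we have $\theta(u)=1$ and, by continuity, $a(u)\in\Delta$. Hence $a=\theta b$ near $u_0$. Since $\theta b\in\mathcal H$, this contradicts the hypothesis. □

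**Proof of Corollary 4.4.** Here $\mathcal H$ is the Sobolev space of order $s=\nu+d/2$. It contains the compactly supported functions of class $C^\gamma$ for $\gamma>s$. So (i) follows from Theorem 4.1.

For (ii), let $e_1$ be the first coordinate vector and put

$$a(u)=\varepsilon\sum_{k\ge1}2^{-ks}\cos(2^ke_1\cdot u),\qquad\varepsilon=(2^s-1)/2 .$$

Then $|a|\le1/2$, and the series converges in $C^\gamma$ for every $\gamma<s$.

Let $\theta\ne0$ be smooth with compact support. Since $\hat\theta$ decays faster than any power,

$$2^{ks}\,\widehat{\theta a}(2^ke_1+\eta)\to\varepsilon\hat\theta(\eta)/2\qquad(k\to\infty),$$

uniformly for $|\eta|\le1$. The limit is not identically zero on this ball, because $\hat\theta$ is analytic. So infinitely many disjoint balls each contribute at least a fixed positive amount to $\|\theta a\|_s^2$, and $\theta a\notin\mathcal H$.

Thus Proposition 4.3 applies on any open ball contained in $\Omega$. For $u$ in this ball, the event $\{\Phi_0(u)>0\}$ has probability $1/2$ and is determined, up to a null set, by $\Phi_t(\cdot)$. Hence $\alpha(t)=1/4$. □

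**Proof of Theorem 4.5.** We use Levinson's uniqueness theorem (Levinson (1940); see Koosis (1988), Chapter VII). Let $W\ge0$ be nondecreasing with $\int_1^\infty W(x)x^{-2}dx=\infty$, and let $\Lambda$ be a complex measure on $\mathbb R$ with $\int e^{W(|x|)}|\Lambda|(dx)<\infty$. If the Fourier transform of $\Lambda$ vanishes on an interval, then $\Lambda=0$.

For $\varphi\in\mathcal H$ we have $\int e^{W(|\omega|)}|\hat\varphi(\omega)|d\omega<\infty$. So the restriction of $\varphi$ to any line is the Fourier transform of such a measure. If $\varphi$ vanishes on a ball, it therefore vanishes on every line through the centre, and $\varphi=0$.

Let $P$ be admissible, and divide it by the monic polynomial $Q$ on $\mathcal T$. Each coefficient of the remainder is a finite sum $\sum_iq_ib_i$, where the $q_i$ are polynomials in $w$ and $b_i\in\mathcal M$. This sum vanishes on $\Omega$. Since $q_ig\in\mathcal H$, its product with $g$ belongs to $\mathcal H$, and hence is zero.

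Thus $Q(w,\cdot)$ divides $P(w,\cdot)$ for all $w\in\mathcal T$, so $R(P)\ge R(Q)$. By Theorem 3.1, $r\ge\min\{1,R(Q)\}$.

If $R(Q)<1$, the extended coefficients are bounded on $\mathbb R^d$, so those which are polynomials are constant. Then $Q$ is itself admissible, and $r\le R(Q)$. □

**Proof of Corollary 4.6.** If (4.1) holds, apply Lemma A.5 and Theorem 4.1(i). If it fails, note that a nonconstant polynomial is unbounded on $\mathbb R^d$, so $R(Q)=\infty$. Now apply Theorem 4.5 and Proposition 2.1. □

### A.5 Proofs for Section 5

We use three standard facts about analytic sets (cf. Chirka (1989), Chapter 1). Let $D\subseteq\mathbb C$ be a domain.

(a) The common zero set of any family of holomorphic functions on $D\times\mathbb D$ is an analytic set.

(b) A proper analytic subset of $D\times\mathbb D$ is the union of a closed discrete set and an analytic set which is empty or of pure dimension one.

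(c) Suppose an analytic subset of $D\times\mathbb D$ has pure dimension one, and its projection to $D$ is a proper map. Then it is the zero set in $D\times\mathbb C$ of a monic polynomial in $z$ with coefficients holomorphic on $D$.

**Proof of Theorem 5.1.** Let $D=\{|\operatorname{Im}w|<h_0\}$. The elements of $\mathcal H$ are the functions $\int e^{i\omega u}\psi(\omega)\mu(d\omega)$ with $\psi\in L^2(\mu)$, and their norm is that of $\psi$. By the moment condition they extend holomorphically to $D$, and the evaluation functionals are locally uniformly bounded. Evaluation at $w$ is nonzero, as the choice $\psi(\omega)=\overline{e^{i\omega w}}$ shows.

Hence every $F\in\mathcal K$ is holomorphic on $D\times\mathbb D$, and $F\mapsto F(w,z)$ is a nonzero bounded functional. Let $\mathcal Z\subseteq D\times\mathbb D$ be the common zero set of the functions in $\mathcal N$. By (A.1) and (A.4),

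$$\{(u,z):u\in\Omega,\ Q(u,z)=0\}\subseteq\mathcal Z\subseteq D\times\{|z|\le r\}.$$

Since $r<1$, $\mathcal Z$ is a proper analytic subset, and its projection to $D$ is a proper map. By (b) and (c), $\mathcal Z$ is the union of a closed discrete set and the zero set of a monic polynomial $P_1$ with holomorphic coefficients. We take $P_1=1$ if the one-dimensional part is empty.

The discrete set meets the compact set $\overline\Omega\times\{|z|\le r\}$ in finitely many points $(w_i,z_i)$. Put

$$P(w,z)=\Big\{P_1(w,z)\prod_i(z-z_i)\Big\}^p .$$

This polynomial satisfies (i) and (ii). For $u\in\Omega$ it vanishes to order at least $p$ at every root of $Q(u,\cdot)$, which gives (iii). □

**Proof of Corollary 5.2.** Suppose first that the coefficient vector takes finitely many values, with $d$ and $\Omega$ arbitrary. Let $P(z)$ be the product of the distinct polynomials $Q(u,z)$. Then $P(B)=0$ by (A.1), so $r\le\delta$ and hence $r=\delta$.

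For the converse in (i), suppose $r<1$ and apply Theorem 5.1 with $h_0=\infty$. The roots of $P$ are bounded, so its coefficients are bounded entire functions, and hence constant. A fixed polynomial has only finitely many monic divisors. So $Q(u,\cdot)$ takes finitely many values. With Proposition 2.1, this proves (i).

For (ii), suppose the coefficient vector is not constant. Since $\Omega$ is open and connected, the vector is nonconstant on some segment contained in $\Omega$. By continuity it takes infinitely many values there.

The field restricted to this segment is a model (1.1) with $d=1$. Its spectral measure is a projection of $\mu$, and so has all exponential moments. By (i), its uniform mixing coefficient is $1/4$ at every lag. Restricting the region cannot increase $\alpha(t)$, so the same holds on $\Omega$. □
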